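# Efficiency Bounds for Regression Estimation from Identically Distributed Nonstationary Curves

Claude

*Autonomous unpublished manuscript*

We find the exact local minimax variance for estimating a regression function at a point from $m$ identically distributed $\alpha$-mixing curves, under moment and mixing rate conditions and for designs with negligible bias. When the dependence switches $o(m)$ times among finitely many stationary regimes, the bound is a harmonic mean of long-run covariance forms. If the regimes are unknown and the mixing bound is $Ck^{-r}$, with $C\ge1/4$ and $r>1$, one estimate can attain the bound in all such models if and only if the permitted number of switches is $o(m^{1-1/(2r)})$.

## 1. INTRODUCTION

A basic problem in the analysis of repeated measurements is to estimate the mean curve $g$ in the model

$$Y^{(j)}(x)=g(x)+e^{(j)}(x),\qquad E(e^{(j)}(x))=0,\qquad 1\le j\le m,$$

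when each curve is recorded at points $x_1,\dots,x_n$. For independent curves, kernel estimates were studied by Hart and Wehrly [9]. Optimal rates were found by Cai and Yuan [4] and by Berger, Hermann, and Holzmann [2].

Fraiman and Pérez Iribarren [7] let the curves be $\alpha$-mixing. They required a common distribution for the curves, but not stationarity of the sequence. Their Theorem 3.5 shows that a local average of the mean curve is asymptotically normal with variance $\sigma^2/m$, where $\sigma^2$ is the long-run variance of the errors at the point of interest. In this paper we ask how far $\sigma^2$ can be reduced.

For stationary data one expects no reduction. Empirical means are efficient for independent observations (Koshevnik and Levit [10]) and for ergodic Markov chains under regularity conditions (Penev [11], Greenwood and Wefelmeyer [8]). A recent preprint [16], whose argument also passes through blocks, treats stationary series under moment restrictions.

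Without stationarity, the equality of the marginal distributions carries information. The closest results we know concern independent copies of a pair: Bickel, Ritov, and Wellner [3] treated known marginals, and Peng and Schick [12] equal but unknown ones. We know of no bound for one nonstationary mixing sequence. The difficulty is to perturb its law while keeping the mixing rate and keeping all $m$ marginals exactly equal. We do this with no Markov, density, or nondegeneracy assumption.

Section 2 introduces a family of corrected local averages. Section 3 has three parts. In the first we prove that the least variance $V$ in this family is the local minimax variance among all estimates. In the second we compute $V$ when the dependence switches among stationary regimes. In the third we determine how many switches can be allowed when the regimes are unknown. For polynomial mixing, the whole gain is available below a threshold, and well above it no gain can be guaranteed, even when $V=0$. Section 4 gives two examples. In one of them the curves are uncorrelated, each is Gaussian, $\sigma^2=1$, and $V=0$. A lemma on estimated weights is proved in the Appendix.

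## 2. THE MODEL AND SOME CORRECTED ESTIMATES

Fix $x_0\in[0,1]$ and let $\theta=g(x_0)$. The data are the vectors $X_j=(Y^{(j)}(x_1),\dots,Y^{(j)}(x_n))$, $1\le j\le m$, with $n=n(m)\to\infty$. Their law, and hence $\theta$, may depend on $m$. For weights $w_{ni}$ put

$$L_ny(x)=\sum_{i=1}^nw_{ni}(x)y(x_i),\qquad F(y)=y(x_0),\qquad f(y)=L_ny(x_0).$$

We regard $f$ also as a function of the observed vector. The estimate of [7] is $g_{n,m}(x_0)=m^{-1}\sum_jf(X_j)$. We use the following assumptions.

**H1.** For each $m$, the curves are random elements of $C[0,1]$ with a common law $\mu_m$. There is a fixed positive nonincreasing sequence $\alpha(k)$ such that $|P(A\cap B)-P(A)P(B)|\le\alpha(k)$ whenever $A\in\sigma(Y^{(j)}:j\le i)$ and $B\in\sigma(Y^{(j)}:j\ge i+k)$.

**H2.** The weights are nonnegative and sum to one, and $\sup_x\sum_{|x_i-x|>\delta}w_{ni}(x)\to0$ for every $\delta>0$.

**H3.** $m^{1/2}\int(f-F)\,d\mu_m\to0$ and $\int(f-F)^2\,d\mu_m\to0$.

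**H4.** For some $2<p<p_1$, we have $\sup_{m,x}E|Y^{(1)}(x)|^{p_1}<\infty$ and $\sum_k\alpha(k)^{1-2/p}<\infty$.

**Remark 2.1.** For continuous paths, these follow from the hypotheses of Theorem 3.5 of [7]. The first part of H3 is the conclusion of their Lemma 3.2. The second follows from H2, the moment bound, and mean square continuity at $x_0$. A mixing bound that vanishes eventually may be enlarged to a positive one.

Let $\mathcal C_m(M)$ be the set of $m$-tuples $u=(u_1,\dots,u_m)$ of Borel functions on $\mathbb R^n$ with $|u_j|\le M$ and $\sum_ju_j\equiv0$. Whenever the marginals are equal, the corrected estimate

$$T_u=m^{-1}\sum_{j=1}^m(f+u_j)(X_j)\tag{2.1}$$

has the same expectation as $g_{n,m}(x_0)$. Define

$$V_m(M)=\inf_{u\in\mathcal C_m(M)}m\operatorname{Var}(T_u),\qquad V=\lim_{M\to\infty}\limsup_{m\to\infty}V_m(M).\tag{2.2}$$

As in [10], we formulate local risk through neighborhoods that shrink after $m\to\infty$. Let $P$ be the given law of the $m$ curves. Write $\theta(Q)=E_QY^{(1)}(x_0)$, and let $\mathcal U_m(\varepsilon)$ consist of the laws $Q$ of $m$ curves such that:

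(a) the curves have a common law lying between $(1-\varepsilon)\mu_m$ and $(1+\varepsilon)\mu_m$;

(b) the mixing coefficients are at most $(1+\varepsilon)\alpha(k)$;

(c) $m^{1/2}|E_Qf(X_1)-\theta(Q)|\le\varepsilon$;

(d) $m^{-1}\sum_j\gamma_j\le\varepsilon$, where $\gamma_j$ is the total variation distance between the laws of $(X_i:j\le i\le\min(j+1/\varepsilon,m))$ under $Q$ and under $P$.

We use two standard results. The first is Davydov's inequality [6]: for $i\ne j$,

$$|\operatorname{Cov}(h(Y^{(i)}),h'(Y^{(j)}))|\le12\,\alpha(|i-j|)^{1-2/p}\|h\|_p\|h'\|_p.\tag{2.3}$$

Summing it gives a constant $c_0$ such that

$$\operatorname{Var}\sum_jh_j(Y^{(j)})\le c_0^2\sum_j\|h_j\|_p^2.\tag{2.4}$$

If the indices are cut into consecutive blocks $B$ of length $l$, the last possibly shorter, it also gives

$$\Big|\operatorname{Var}\sum_jh_j(Y^{(j)})-\sum_B\operatorname{Var}\sum_{j\in B}h_j(Y^{(j)})\Big|\le m\kappa_l\max_j\|h_j\|_p^2,\tag{2.5}$$

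where $\kappa_l=24\sum_k\min(1,k/l)\alpha(k)^{1-2/p}\to0$ as $l\to\infty$. These inequalities hold for $p=\infty$ as well.

The second is the Hájek–Le Cam minimax theorem [14, Theorem 3.11.5]. A *loss* will be a bounded, continuous, even function $\Psi\ge0$ that is nondecreasing on $[0,\infty)$, and $Z$ will be standard normal. Suppose that, for every real $t$ and under $Q_{m,0}$,

$$\log(dQ_{m,t}/dQ_{m,0})=t\Lambda_m-t^2I/2+o_P(1),$$

where $\Lambda_m$ converges in law to $N(0,I)$ and $I>0$. Suppose also that $m^{1/2}(\theta_{m,t}-\theta_{m,0})\to t\Delta$. Then all estimates $T_m$ satisfy

$$\sup_{H\text{ finite}}\liminf_m\max_{t\in H}E_{m,t}\Psi(m^{1/2}(T_m-\theta_{m,t}))\ge E\Psi(\Delta I^{-1/2}Z).\tag{2.6}$$

## 3. ASYMPTOTIC RESULTS

### A. The Local Minimax Variance

**Theorem 3.1.** *Assume H1 to H4.*

(i) *For every $\varepsilon>0$, every loss $\Psi$, and every sequence of estimates $T_m$,*

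$$\limsup_m\sup_{Q\in\mathcal U_m(\varepsilon)}E_Q\Psi(m^{1/2}(T_m-\theta(Q)))\ge E\Psi(V^{1/2}Z).$$

(ii) *We have*

$$\lim_{\varepsilon\to0}\limsup_m\ \inf_T\sup_{Q\in\mathcal U_m(\varepsilon)}mE_Q(T-\theta(Q))^2=V,$$

*whether the infimum is over all estimates or only over those of the form (2.1).*

**Proof.** (i) We may assume $V>0$. Fix a small $\eta\in(0,1)$. Throughout the proof, $C$ denotes constants that depend only on the bounds in H1 and H4. Let $\pi$ be the law of $X_1$. Choose $K\ge1$ so that the function $\tilde f$, obtained by clipping $f$ to $[-K,K]$, satisfies $\|f-\tilde f\|_p\le\eta$ for all $m$.

*Step 1. A direction that moves all the marginals almost equally.* Let $M$ and $l$ be arbitrary for now, and cut the indices into blocks $B$ of length $l$. For $m$-tuples of functions put

$$\langle h,h'\rangle=m^{-1}\sum_j\int h_jh_j'\,d\pi,\qquad \mathcal B(h,h')=m^{-1}\sum_B\operatorname{Cov}\Big(\sum_{j\in B}h_j(X_j),\sum_{j\in B}h_j'(X_j)\Big).$$

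A single function is identified with a constant tuple. The convex continuous function $u\mapsto\mathcal B(\tilde f+u,\tilde f+u)$ attains its minimum on $\mathcal C_m(M)$, which is weakly compact in $L^2(\pi)^m$. Let $u$ be a minimizer, $h=\tilde f+u$, and $v=\mathcal B(h,h)$. Comparison with $u=0$ gives $v\le C$. For $j\in B$ define

$$S_B=\sum_{i\in B}\Big(h_i(X_i)-\int h_i\,d\pi\Big),\qquad c_j(x)=E(S_B\mid X_j=x),$$

and let $b=m^{-1}\sum_jc_j$ and $r_j=c_j-b$. Then $\mathcal B(h,h')=\langle c,h'\rangle$ for every $h'$.

For a single function $\phi$, the Cauchy–Schwarz inequality and (2.4) give $|\int\phi b\,d\pi|\le c_0v^{1/2}\|\phi\|_p$. Hence, with $p'=p/(p-1)$,

$$\|b\|_{p'}\le C.\tag{3.1}$$

Minimality gives $\langle c,u'-u\rangle\ge0$ for all $u'\in\mathcal C_m(M)$. Taking $u'=0$, we obtain

$$\int\tilde fb\,d\pi=v-\langle c,u\rangle\ge v.\tag{3.2}$$

Next take $u_j'=-(M/2)(\operatorname{sgn}r_j-m^{-1}\sum_i\operatorname{sgn}r_i)$. Since $\sum_jr_j=\sum_ju_j'=0$, we obtain

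$$m^{-1}\sum_j\int|r_j|\,d\pi\le-\frac2M\langle c,u\rangle\le\frac2M\int\tilde fb\,d\pi\le\frac CM.\tag{3.3}$$

The constants in (3.1) and (3.3) do not depend on $M$, $l$, or $m$. We may therefore make the following choices, in this order and independently of $m$. Put $k_0=\lfloor1/\varepsilon\rfloor+1$ and $\delta=\min(\eta,\varepsilon/(9k_0))$. By (3.1), choose $D$ so that

$$\pi(|b|>D)\le\delta,\qquad K\int_{|b|>D}|b|\,d\pi\le\delta.$$

By (3.3), choose $M$ so that $m^{-1}\sum_j\pi(|r_j|>\delta)\le\delta/(D+1)^2$. Finally choose $l\ge3k_0/\varepsilon$ with $\kappa_l(K+M)^2\le\eta$. From (2.4) and (2.5) we have $V_m(M)^{1/2}\le(v+\eta)^{1/2}+c_0\eta$, so that

$$v\ge V_m(M)-C\eta.\tag{3.4}$$

*Step 2. Making the marginals exactly equal.* Let $b_D=b\,1_{\{|b|\le D\}}$ and $\bar b=\int b_D\,d\pi$. Since $\int b\,d\pi=0$, we have $|\bar b|\le\delta$. Let $\rho_j=1$ on $E_j=\{|b|>D\}\cup\{|r_j|>\delta\}$ and $\rho_j=\delta$ elsewhere. Put

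$$b^*=(1-\delta)(b_D-\bar b),\qquad d_j=b^*-(1-\rho_j)c_j.$$

Outside $E_j$ we have $d_j=-(1-\delta)(r_j+\bar b)$, so $d_j^2/\rho_j\le4\delta$. On $\{|b|>D\}$ we have $|d_j|\le\delta$, and on the rest of $E_j$ we have $|d_j|\le D+1$. Therefore

$$m^{-1}\sum_j\int\frac{d_j^2}{\rho_j}\,d\pi\le5\delta,\qquad m^{-1}\sum_j\int\rho_j\,d\pi\le3\delta.\tag{3.5}$$

Moreover, by (3.1), (3.2), and the choices of $K$ and $D$,

$$\int fb^*\,d\pi=(1-\delta)\int\big[\tilde fb-\tilde f(b-b_D)+(f-\tilde f)b_D-\bar bf\big]\,d\pi\ge v-C\eta.\tag{3.6}$$

The functions $S_B$, $c_j$, $d_j$, and $b^*$ are bounded uniformly in $m$. Fix $t$ and put $\tau=tm^{-1/2}$. For large $m$ we generate $m$ curves in three stages.

1. Draw independent blocks $(W_j)_{j\in B}$, each with density $1+\tau S_B$ with respect to the law of $(X_j)_{j\in B}$.
2. Independently for each $j$, reject $W_j$ with probability $\rho_j(W_j)$. Replace a rejected vector by a fresh one, $W_j'$, whose $\pi$-density is proportional to $\rho_j+\tau d_j$.
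3. Complete the resulting vectors to curves, independently, using the conditional law of $Y^{(1)}$ given $X_1$.

Let $Q_t$ be the law of these curves. The density of $W_j$ is $1+\tau c_j$. Since $c_j$ and $b^*$ have mean zero, the probability of rejection is

$$\int\rho_j(1+\tau c_j)\,d\pi=\int(\rho_j+\tau d_j)\,d\pi.$$

After stage 2, the $j$th vector therefore has density

$$(1-\rho_j)(1+\tau c_j)+\rho_j+\tau d_j=1+\tau b^*,$$

which does not depend on $j$.

*Step 3. For large $m$, $Q_t\in\mathcal U_m(\varepsilon)$.* Each curve has density $1+\tau b^*$ with respect to $\mu_m$. This gives (a), and together with H3 it gives (c).

For (b), the curves up to $i$ are independent of those from $i+k$ on, unless $i$ and $i+k$ lie in one block. In that case $k<l$. Integrate out stages 2 and 3 and the other blocks. The covariance of two indicators then becomes the covariance of two $[0,1]$-valued functions of the two parts of that block. Its modulus is at most $\alpha(k)+O(|\tau|)$. Since $\alpha(l)>0$, this is at most $(1+\varepsilon)\alpha(k)$ for large $m$.

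For (d), a proportion at most $k_0/l$ of the windows meet more than one block. For any other window, $\gamma_j$ is at most $O(|\tau|)$ plus the probability of a rejection in it. By (3.5),

$$m^{-1}\sum_j\gamma_j\le k_0/l+3k_0\delta+o(1)\le2\varepsilon/3+o(1).$$

*Step 4. The information.* Allow the estimate to use all the variables generated in Step 2. Their likelihood ratio against $t=0$ is

$$\prod_B\Bigg[(1+\tau S_B)\prod_{j\in B,\ j\text{ rejected}}\frac{1+\tau(d_j/\rho_j)(W_j')}{1+\tau\int d_j\,d\pi/\int\rho_j\,d\pi}\Bigg].$$

Under $t=0$ the factors in brackets are independent and have mean one. They equal $1+\tau s_B+O(\tau^2)$ uniformly, where the scores $s_B$ are bounded and centered. Given the $W_j$ and the rejections, the contributions of the $W_j'$ to $s_B$ are independent and centered. Hence, by (3.5), $I_m=m^{-1}\sum_BEs_B^2$ satisfies

$$v\le I_m\le v+5\delta.$$

Also $m^{1/2}(\theta(Q_t)-\theta(Q_0))=t\Delta_m$, where by H3 and (3.6)

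$$\Delta_m=E[F(Y^{(1)})b^*(X_1)]\ge v-C\eta-o(1).$$

Pass to a subsequence along which $V_m(M)$ tends to its upper limit, which is at least $V$, and along which $v$, $I_m$, and $\Delta_m$ converge. Call the last two limits $I$ and $\Delta$. For small $\eta$, (3.4) gives $I>0$. Expanding the logarithm and applying the central limit theorem for bounded independent summands verifies the hypothesis of (2.6). Finally,

$$\Delta^2/I\ge2\Delta-I\ge V-C\eta.$$

Part (i) follows from (2.6) and Step 3 on letting $\eta\to0$.

(ii) The lower bound follows from (i) with $\Psi(z)=\min(A,z^2)$ and $A\to\infty$.

For the upper bound, fix $M$ and choose $u\in\mathcal C_m(M)$ with $m\operatorname{Var}_P(T_u)\le V_m(M)+1/m$. Let $Q\in\mathcal U_m(\varepsilon)$ with $\varepsilon\le1$. By (a) and (c), the squared bias of $T_u$ is at most $\varepsilon^2/m$. For $0\le i\le1/\varepsilon$, Hölder's inequality shows that the covariance of $(f+u_j)(X_j)$ and $(f+u_{j+i})(X_{j+i})$ changes by at most $C_M\gamma_j^{1-2/p}$ from $P$ to $Q$. Use this for lags below $k$, and (2.3) for the others. For $k\le1/\varepsilon$, Jensen's inequality then gives

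$$m|\operatorname{Var}_QT_u-\operatorname{Var}_PT_u|\le C_M\Big(k\varepsilon^{1-2/p}+\sum_{i\ge k}\alpha(i)^{1-2/p}\Big).$$

Let $m\to\infty$, $\varepsilon\to0$, $k\to\infty$, and $M\to\infty$, in this order. ∎

**Remark 3.1.** (a) The bound $V$ depends only on the laws of pairs of curves.

(b) The alternatives are required to have small bias, which is what the Lipschitz condition on $g$ provides in [7]. If $E(e^{(1)}(x)-e^{(1)}(x'))^2\le C|x-x'|^2$, the mean under $Q_t$ differs from $g$ by a function with Lipschitz constant $O(m^{-1/2})$. For Lipschitz $g$, the theorem then remains true if the alternatives must also have a Lipschitz constant within $\varepsilon$ of that of $g$. For rougher errors we make no claim about that smaller model.

(c) Theorem 3.1, and Theorems 3.2 and 3.3 below, also apply to the derivative. Take $F(y)=y'(x_0)$ and let $f$ be the averaged difference quotient of [7]. The proofs need only that these satisfy H3 and have bounded moments of order $p_1$.

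### B. The Bound under Changes of Regime

Let $J_m=o(m)$ be positive integers.

**H5.** (i) The indices $1,\dots,m$ can be divided into at most $J_m$ intervals, within each of which the law of $(Y^{(j)},Y^{(j+k)})$ depends only on $k$.

(ii) Each interval has a label in $\{1,\dots,S\}$, and $s(j)$ denotes the label at $j$. The proportion of indices with label $s$ tends to $\lambda_s>0$. There are stationary sequences of curves $Y_1,\dots,Y_S$, with mixing bound $\alpha$ and a common marginal $\mu$, such that for every $k\ge0$

$$m^{-1}\sum_{j\le m-k}\big\|\mathcal L(Y^{(j)},Y^{(j+k)})-\mathcal L(Y_{s(j)}^{(0)},Y_{s(j)}^{(k)})\big\|_{TV}\to0.$$

In particular $\mu_m\to\mu$ in total variation, and $F\in L^{p_1}(\mu)$. On $L^p(\mu)$ define the long-run covariance forms

$$\Gamma_s(h,h')=\sum_{k\in\mathbb Z}\operatorname{Cov}(h(Y_s^{(0)}),h'(Y_s^{(k)})),\qquad\Gamma_s(h)=\Gamma_s(h,h).$$

By (2.4), $\Gamma_s^{1/2}$ is a seminorm bounded by $c_0\|\cdot\|_p$.

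**Lemma 3.1.** *Assume H1 to H5, and let $u_1,\dots,u_S$ be bounded Borel functions on $C[0,1]$. If $m^{-1}\sum_j\|h_j-F-u_{s(j)}\|_{L^p(\mu_m)}^2\to0$, then*

$$m^{-1}\operatorname{Var}\sum_jh_j(Y^{(j)})\to\sum_s\lambda_s\Gamma_s(F+u_s).$$

**Proof.** By (2.4) we may take $h_j=F+u_{s(j)}$. For a fixed lag, only $o(m)$ pairs have different labels. By H5(ii) and Hölder's inequality, the average covariance at that lag converges to the corresponding term of the limit. Inequality (2.3) permits summation over the lags. ∎

In particular, the asymptotic variance of $g_{n,m}(x_0)$ is the arithmetic mean $\sigma^2=\sum_s\lambda_s\Gamma_s(F)$.

Let $\psi_1,\psi_2,\dots$ enumerate the sines and cosines of the finite sums $\sum_ia_iy(t_i)$ with rational $a_i$ and $t_i$. By uniqueness of Fourier transforms, their linear span $\mathcal D$ is dense in $L^p(\mu)$. For $u\in\mathcal D$, H2 gives $u(L_ny)\to u(y)$ boundedly for every continuous $y$. Hence $\|u\circ L_n-u\|_{L^p(\mu_m)}\to0$.

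**Theorem 3.2.** *Under H1 to H5,*

$$V=\inf\Big\{\sum_s\lambda_s\Gamma_s(F+u_s):\ u_s\text{ bounded},\ \sum_s\lambda_su_s=0\Big\}.\tag{3.7}$$

*Moreover, $V=\sigma^2$ if and only if, for every bounded $u$, $\Gamma_s(F,u)$ does not depend on $s$. This is always so when $S=1$.*

**Proof.** Call the infimum $V^*$. By density it is unchanged if we require $u_s\in\mathcal D$: approximate $S-1$ of the functions and solve for the last. For such $u_s$, the corrections $(u_{s(j)}-m^{-1}\sum_iu_{s(i)})\circ L_n$ belong to $\mathcal C_m(M)$ for a fixed $M$. Lemma 3.1 gives $V\le V^*$.

Conversely, fix $M$ and take any $u\in\mathcal C_m(M)$. Let $F_K$ be $F$ clipped to $[-K,K]$. Put $h_j=F_K+u_j$ and $\kappa=\kappa_l(K+M)^2$. Cut the indices into blocks of length $l$, and retain the full blocks that lie within one interval of H5. This omits $o(m)$ indices. By (2.5) and H5(ii),

$$m^{-1}\operatorname{Var}\sum_jh_j(Y^{(j)})\ge m^{-1}\sum_{B\text{ retained}}\operatorname{Var}\sum_{j\in B}h_j(Y_{s(B)}^{(j)})-\kappa-o(1),\tag{3.8}$$

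uniformly in $u$.

Consider a retained block with label $s$. Let $\bar h_B$ be the average of its $l$ functions, and extend these functions periodically in $j$. Then

$$\sum_{j\le N}\bar h_B(Y_s^{(j)})=l^{-1}\sum_{i=1}^l\sum_{j\le N}h_{i+j}(Y_s^{(j)}).$$

Apply Minkowski's inequality, stationarity, and (2.5), and let $N\to\infty$. This gives

$$\Gamma_s(\bar h_B)\le l^{-1}\operatorname{Var}\sum_{j\in B}h_j(Y_s^{(j)})+\kappa.$$

By convexity, (3.8) is therefore at least $\sum_s\lambda_s\Gamma_s(F_K+\bar u_s)-2\kappa-o(1)$, where $\bar u_s$ is the average of the retained $u_j$ with label $s$. The function $\sum_s\lambda_s\bar u_s$ tends to zero uniformly, so it may be subtracted from each $\bar u_s$ at a cost $o(1)$.

By H3 and H4, both $\limsup_m\|f-F_K\|_{L^p(\mu_m)}$ and $\|F-F_K\|_{L^p(\mu)}$ tend to zero as $K\to\infty$. Letting $m$, $l$, and $K$ tend to infinity in turn, we get $\liminf_mV_m(M)\ge V^*$. This proves (3.7).

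The criterion for $V=\sigma^2$ is the first order condition for the convex problem (3.7) at $u_1=\dots=u_S=0$. ∎

**Remark 3.2.** If the $\Gamma_s$ are given by bounded invertible operators on the centered functions in $L^2(\mu)$, and $F_0=F-\int F\,d\mu$, then

$$\sigma^2=\Big\langle F_0,\sum_s\lambda_s\Gamma_sF_0\Big\rangle,\qquad V=\Big\langle F_0,\Big(\sum_s\lambda_s\Gamma_s^{-1}\Big)^{-1}F_0\Big\rangle.$$

Thus (3.7) is a weighted parallel sum in the sense of Anderson and Duffin [1]. The operators act on all functions of a curve, including nonlinear ones.

### C. Unknown Regimes

The corrections in Theorem 3.1(ii) depend on $P$. Suppose now that only the design, the weights, $\alpha$, and $J_m$ are known. We say that $T_m$ *attains the bound* in a model if

$$\limsup_mE\min\{A,\,m(T_m-\theta)^2\}\le V\quad\text{for every }A>0.$$

Assume that $\alpha$ is summable and that

$$m^{1/2}\alpha(\lceil\delta m/J_m\rceil)\to0\quad\text{for every }\delta>0.\tag{3.9}$$

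We can then choose integers $q=q_m\to\infty$ with $qJ_m/m\to0$ and $m^{1/2}\alpha(q)\to0$. Divide the first $Nq$ indices, $N=\lfloor m/q\rfloor$, into $N$ stretches of length $q$.

Our estimate uses generalized least squares with estimated weights, an idea found in Carroll [5] and Xu and Phillips [15]. Here it is applied to a growing list of functions of the curve. For an integer $\nu$, let $\varphi=(\varphi_0,\dots,\varphi_\nu)'$, where $\varphi_0$ is $f$ clipped to $[-\nu,\nu]$ and $\varphi_k=\psi_k\circ L_n$ for $k\ge1$. Let $\bar\varphi_i$ be the average of $\varphi(X_j)$ over stretch $i$.

For $i\ge3$, let $\hat\gamma_i(k)$ be the sample autocovariance matrices of $\varphi(X_j)$ over stretch $i-2$, with divisor $q$. With $q_0=\lfloor q^{1/4}\rfloor$, form the nonnegative definite Bartlett estimate

$$\hat G_i=\sum_{|k|<q_0}(1-|k|/q_0)\hat\gamma_i(k).$$

Put $\hat G_1=\hat G_2=0$ and $\hat R_i=(\hat G_i+\nu^{-1}\mathrm{Id})^{-1}$. With $e_0=(1,0,\dots,0)'$, define

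$$T_m^{(\nu)}=g_{n,m}(x_0)+e_0'\Big[\Big(\sum_i\hat R_i\Big)^{-1}\sum_i\hat R_i\bar\varphi_i-N^{-1}\sum_i\bar\varphi_i\Big].\tag{3.10}$$

Let $\tilde T_m^{(\nu)}$ be the same expression with $R_i=(G_i+\nu^{-1}\mathrm{Id})^{-1}$ in place of $\hat R_i$, where $G_i=q\operatorname{Cov}(\bar\varphi_i)$.

**Lemma 3.2.** *For fixed $\nu$, $E\min\{1,m^{1/2}|T_m^{(\nu)}-\tilde T_m^{(\nu)}|\}\to0$, uniformly over the laws satisfying H1 and H5(i).*

The proof is in the Appendix.

**Theorem 3.3.** *Let $\alpha$ be summable and assume (3.9). If $\nu_m\to\infty$ slowly enough, at a speed depending only on $\alpha$, $J_m$, and $q_m$, then $T_m^{(\nu_m)}$ attains the bound in every model satisfying H1 to H5.*

**Proof.** Put $\bar R=N^{-1}\sum_iR_i$ and $a_i=R_i\bar R^{-1}e_0$. By (2.4) with $p=\infty$, the matrices $G_i$, and hence the functions $a_i'\varphi$, are bounded in terms of $\nu$ and $\alpha$ only. For fixed $\nu$, (2.5) with $p=\infty$ therefore gives

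$$Nq\operatorname{Var}\Big(N^{-1}\sum_ia_i'\bar\varphi_i\Big)-N^{-1}\sum_ia_i'G_ia_i\to0\tag{3.11}$$

uniformly over the laws. Choose $\nu=\nu_m\to\infty$ so slowly that (3.11) and the conclusion of Lemma 3.2 remain valid.

By (2.4) and H4, the variance of $g_{n,m}(x_0)-N^{-1}\sum_ie_0'\bar\varphi_i$ is $o(1/m)$. Also $E\tilde T_m^{(\nu)}=Eg_{n,m}(x_0)$. By H3 and (3.11), it is thus enough to prove

$$\limsup_mN^{-1}\sum_ia_i'G_ia_i\le V.\tag{3.12}$$

The vectors $a_i$ minimize $\sum_iz_i'(G_i+\nu^{-1}\mathrm{Id})z_i$ subject to $N^{-1}\sum_iz_i=e_0$. Take $u_s\in\mathcal D$ with coefficient vectors $\beta_s$ satisfying $\sum_s\lambda_s\beta_s=0$. For large $m$ we have $\beta_s'\varphi=u_s\circ L_n$, after padding with zeros. Let $s_i$ be the label of the first index of stretch $i$, and put

$$z_i=e_0+\beta_{s_i}-N^{-1}\sum_k\beta_{s_k}.$$

These vectors are bounded and satisfy the constraint. Only $o(m)$ indices lie in stretches that meet more than one interval. By (2.5) and Lemma 3.1,

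$$N^{-1}\sum_ia_i'G_ia_i\le N^{-1}\sum_iz_i'G_iz_i+O(1/\nu_m)\to\sum_s\lambda_s\Gamma_s(F+u_s).$$

Taking the infimum and using Theorem 3.2 proves (3.12). ∎

Condition (3.9) controls the bias caused by dependence between the estimated weights and the data they multiply. The next theorem shows that every estimate meets this obstacle. Its proof averages over random signs, as in the unattainability results of Ritov and Bickel [13]. The additional device is a rare interval whose label is hidden and which restores the equality of the marginals.

**Theorem 3.4.** *Assume H2, $\alpha(1)\ge1/4$, $\sum_k\alpha(k)^\gamma<\infty$ for some $\gamma<1$, and $2\le J_m=o(m)$. Put*

$$\omega=\limsup_m\,m^{1/2}\alpha(\lceil m/J_m\rceil),$$

*and let $T_m$ be any sequence of estimates.*

(i) *If $\omega>0$, there is a model satisfying H1 to H5, with bounded curves, two regimes, $\sigma^2=1$, and $V=0$, in which $T_m$ does not attain the bound.*

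(ii) *If $\omega=\infty$, then for any given loss $\Psi$ this model can be chosen so that*

$$\limsup_mE\Psi(m^{1/2}(T_m-\theta))\ge E\Psi(Z),$$

*which is the limiting risk of $g_{n,m}(x_0)$.*

**Proof.** Let $L=\lceil m/J_m\rceil$ and $a=\alpha(L)/2$, so that $L\to\infty$ and $a\to0$. Work along a subsequence on which $m^{1/2}\alpha(L)\to\omega$. Since $L\alpha(L)\to0$, we have $L/m\to0$ there.

Cut the indices into intervals $I$ of length $L$, the last possibly shorter, and give them labels $s_I=\pm1$. Fix $|\tau|\le a$, and take the following independent variables:

- signs $A_0,\dots,A_m$ with mean $\tau$;
- for each $I$, an indicator $\zeta_I$ with mean $a$;
- for each $I$, a sign $\xi_I$ with mean $-(1-a)s_I\tau/a$.

For $j\in I$ put

$$B_j=(1-\zeta_I)s_IA_{j-1}+\zeta_I\xi_I,\qquad Y^{(j)}(x)=A_j+B_j(x-x_0).$$

The sign $B_j$ is independent of $A_j$ and has mean zero. Thus the curves have a common law, $g\equiv\tau$, and H3 and H4 hold.

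At lag one the mixing coefficient is at most $1/4$. At a lag $k\ge2$, past and future are independent unless they meet the same interval $I$, which forces $k<L$. In that case they are independent given $\zeta_I=0$. Conditioning on $\zeta_I$ bounds the covariance of two indicators by $a/4+a\le\alpha(L)\le\alpha(k)$. This proves H1. Condition H5(i) is clear.

Call the labels balanced if $|m^{-1}\sum_js(j)|\le(L/m)^{1/4}$. For any balanced labels and any choice of $|\tau_m|\le a$, H5(ii) holds with $\lambda_{\pm1}=1/2$. Regime $s$ has independent fair signs $A_j$ and $B_j=sA_{j-1}$. The corrections $u_s=-sB$ give the telescoping summands $A_j-A_{j-1}$. Hence $V=0$, while $\sigma^2=1$. For $m$ outside the subsequence, complete the model with two halves of opposite label, $\tau=0$, and $\zeta_I=0$.

Now draw the labels as independent fair signs. By Chebyshev's inequality they are balanced with probability at least $1-(L/m)^{1/2}$. Given $A_0,\dots,A_m$, the vectors $(B_j)_{j\in I}$ are then independent. Each is $\pm(A_{j-1})_{j\in I}$ with probability $(1-a)/2$ for each sign, and $\pm(1,\dots,1)$ with probability $a/2$ for each sign. This conditional law does not involve $\tau$.

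Consequently, after averaging over the labels, $T_m$ is a randomized estimate of $\tau$ based on $m+1$ independent signs. Write $\bar E_\tau$ for expectation in this averaged model. Since $\Psi$ is bounded,

$$\sup_{|\tau|\le a,\ \text{balanced labels}}E\Psi(m^{1/2}(T_m-\tau))\ge\sup_{|\tau|\le a}\bar E_\tau\Psi(m^{1/2}(T_m-\tau))-o(1).\tag{3.13}$$

With $\tau=tm^{-1/2}$, the independent signs satisfy the hypothesis of (2.6) with $I=\Delta=1$. If $\omega=\infty$, every fixed $t$ is eventually allowed, so the lower limit of (3.13) is at least $E\Psi(Z)$.

If $\omega>0$, take $0<t<\omega/2$. The averaged laws for $\tau=0$ and $\tau=tm^{-1/2}$ are contiguous, so $m^{1/2}(T_m-\tau)$ cannot tend to zero in probability under both. Thus (3.13) has a positive upper limit for $\Psi(z)=\min(1,z^2)$.

In either case, choose for each $m$ a value of $\tau$ and balanced labels that come within $1/m$ of the supremum on the left of (3.13). ∎

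**Corollary 3.1.** *Assume H2. Let $\alpha(k)=Ck^{-r}$ with $C\ge1/4$ and $r>1$, and let $2\le J_m=o(m)$. Some sequence of estimates attains the bound in every model satisfying H1 to H5 if and only if*

$$J_m=o(m^{1-1/(2r)}).$$

*If $J_m/m^{1-1/(2r)}$ is unbounded, the conclusion of Theorem 3.4(ii) holds.*

**Proof.** For each $\delta>0$, $m^{1/2}\alpha(\lceil\delta m/J_m\rceil)$ has the order of $(J_m/m^{1-1/(2r)})^r$. Apply Theorems 3.3 and 3.4. ∎

**Remark 3.3.** For a geometric bound with $\alpha(1)\ge1/4$, Theorem 3.3 applies when $J_m=o(m/\log m)$. Theorem 3.4(ii) applies when $2\le J_m=o(m)$ and $J_m\log m/m$ is unbounded.

## 4. TWO EXAMPLES

In both examples the labels alternate between two values over runs of lengths $1,2,3,\dots$. This gives one infinite sequence of curves, as in [7], with $J_m=O(m^{1/2})$ and limiting proportions $1/2$. Both sequences have a geometric mixing bound, so Theorem 3.3 applies.

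**Example 4.1.** Let the labels be $\pm1$, and let all the variables $A_j,B_j$ be independent standard normals. Put

$$C_j=s(j)\operatorname{sgn}(B_j)A_{j-1},\qquad Y^{(j)}(x)=\theta+A_j+B_j(x-x_0)+C_j(x-x_0)^2.$$

Each vector $(A_j,B_j,C_j)$ is standard normal, and different vectors are uncorrelated. The curves are 1-dependent, and their values at $x_0$ are independent, so $\sigma^2=1$. Every linear estimate with nonrandom coefficients has the same mean square error as it would for independent curves.

However, the corrections $u_s=-s\operatorname{sgn}(B)C$ turn the summands into $\theta+A_j-A_{j-1}$. Clipping them and using the continuity of $\Gamma_s$ gives $V=0$. The estimate of Theorem 3.3 therefore has error $o_P(m^{-1/2})$, without knowledge of the labels or of the form of the dependence.

**Example 4.2.** Let $\xi_j=\rho_{s(j)}\xi_{j-1}+(1-\rho_{s(j)}^2)^{1/2}\epsilon_j$, where $|\rho_1|,|\rho_2|<1$ and $\xi_0,\epsilon_1,\epsilon_2,\dots$ are independent standard normals. Take lognormal responses $Y^{(j)}(x)=g(x)\exp(\xi_j-1/2)$, with $g$ continuous, $g(x_0)=1$, and a design satisfying H3. Both forms $\Gamma_s$ are diagonal in the Hermite basis, with eigenvalues $\gamma_{sk}=(1+\rho_s^k)/(1-\rho_s^k)$. Hence

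$$\sigma^2=\sum_{k\ge1}\frac1{k!}\,\frac{\gamma_{1k}+\gamma_{2k}}2,\qquad V=\sum_{k\ge1}\frac1{k!}\,\frac{2}{\gamma_{1k}^{-1}+\gamma_{2k}^{-1}}.$$

Each Hermite component receives its own weighting of the two regimes. The local average of [7] is efficient exactly when $\rho_1=\rho_2$.

## APPENDIX

We prove Lemma 3.2. Constants depend only on $\nu$ and $\alpha$, and all limits are uniform over the laws in the lemma.

Suppose that stretches $i-2$, $i-1$, and $i$ lie in one interval of H5(i). Let $\gamma(k)$ be the autocovariance of $\varphi(X_j)$ in that interval. Then $|\gamma(k)|\le C\alpha(|k|)$ for $k\ne0$, and $G_i=\sum_{|k|<q}(1-|k|/q)\gamma(k)$.

For $|k|<q_0$, the products entering $\hat\gamma_i(k)$, centered at the true mean, are bounded and each spans at most $q_0$ indices. By the covariance inequality for bounded variables, their average has variance at most $Cq_0/q$. The sample mean differs from the true mean by $O(q^{-1/2})$ in mean square. Thus $E|\hat\gamma_i(k)-\gamma(k)|\le C(q_0/q)^{1/2}$, and

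$$E|\hat G_i-G_i|\le Cq_0^{3/2}q^{-1/2}+C\sum_k\min(1,k/q_0)\alpha(k)\to0.$$

At most $3J_m+2=o(N)$ values of $i$ have been left out. The map $G\mapsto(G+\nu^{-1}\mathrm{Id})^{-1}$ is bounded and Lipschitz on nonnegative definite matrices. Hence the matrices $D_i=\hat R_i-R_i$ are bounded and

$$N^{-1}\sum_iE|D_i|\to0.\tag{A.1}$$

Put $U_i=q^{1/2}(\bar\varphi_i-E\varphi(X_1))$, so that $E|U_i|^2\le C$ and $|U_i|^2\le Cq$. Let $\mathcal F_i$ be generated by the first $i$ stretches, and trivial for $i\le0$. Then $D_i$ is $\mathcal F_{i-2}$-measurable. A gap of $q$ indices separates that $\sigma$-field from stretch $i$, so $E|E(U_i\mid\mathcal F_{i-2})|\le Cq^{1/2}\alpha(q)$. Therefore

$$E\Big|N^{-1/2}\sum_iE(D_iU_i\mid\mathcal F_{i-2})\Big|\le Cm^{1/2}\alpha(q)\to0.$$

The variables $D_iU_i-E(D_iU_i\mid\mathcal F_{i-2})$ are martingale differences along the even indices, and also along the odd ones. The covariance inequality for bounded variables gives

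$$E(|D_i|^2|U_i|^2)\le CE|D_i|+Cq\alpha(q).$$

Since $\alpha$ is monotone and summable, $q\alpha(q)\to0$. Together with (A.1), these facts give

$$N^{-1/2}\sum_iD_iU_i\to0\quad\text{in probability}.\tag{A.2}$$

Finally,

$$m^{1/2}(T_m^{(\nu)}-\tilde T_m^{(\nu)})=\Big(\frac m{Nq}\Big)^{1/2}e_0'\Big[\Big(N^{-1}\sum_i\hat R_i\Big)^{-1}N^{-1/2}\sum_i\hat R_iU_i-\bar R^{-1}N^{-1/2}\sum_iR_iU_i\Big].$$

The matrix $\bar R^{-1}$ is bounded, and $N^{-1/2}\sum_iR_iU_i$ has bounded second moment by (2.4). The lemma follows from (A.1) and (A.2). ∎
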